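# Three Convergence Rates for Generalized Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search estimates a gradient from function values along random directions. Gao and Sener (2022) showed that giving the entries of the directions a smaller kurtosis reduces the mean squared error (MSE) of the estimate. We ask how the entry distribution affects the convergence rate itself, when evaluations carry independent noise and a constant learning rate and spacing are optimally tuned. For convex objectives and symmetric distributions with finite moments, we prove that exactly three rates occur, with upper and lower bounds that match up to logarithms. On smooth objectives the rate is $T^{-1/3}$ for the Gaussian, $T^{-4/13}$ for every other distribution of kurtosis 3, and $T^{-2/7}$ for all the rest. On Lipschitz objectives the rates are $T^{-1/4}$, $T^{-3/14}$ and $T^{-1/5}$. Thus every reduction in MSE obtained by lowering the kurtosis costs a polynomial factor in the worst case, and matching any finite number of Gaussian moments recovers only part of the loss.

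## 1 Introduction

Many objectives, such as the expected reward of a control policy, can be evaluated only with noise and cannot be differentiated. Gaussian smoothing (GS) minimizes them by stochastic gradient descent (SGD), using finite differences along standard normal directions in place of gradients.

Gao and Sener (2022) generalized GS to directions with independent and identically distributed (IID) entries. In the limit of small spacing, and at fixed variance, the MSE of their estimator increases with the kurtosis $k$ of the entries. This favors Bernoulli Smoothing (BeS), which uses random signs and has $k=1$. They also noted that BeS was not known to follow the gradient of a smoothed objective. In general it does not (Kaya and Hashemi, 2026; Ohzeki, 2026).

When the two evaluations in a difference have independent noise, the spacing cannot be made negligible, so the missing objective may matter. In this paper, we ask: *after the best possible tuning, at what rate does generalized smoothing converge, and which features of the entry distribution determine that rate?*

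Two features do: whether the distribution is Gaussian, and whether $k=3$. Our first result is an upper bound. The evaluation noise spreads the iterates, which averages out much of the bias. For BeS on smooth convex objectives this gives $T^{-2/7}$ up to logarithms. The best earlier bound we know is $T^{-1/4}$, which cannot be improved using only the sizes of the bias and the variance (Hu et al., 2016).

Our second result is a matching lower bound. Any non-Gaussian distribution can turn fluctuations across a convex valley into a steady drift along it, even uphill. Setting $k=3$ removes the leading part of the drift. The next part is nonlinear in the objective and survives however many moments are matched.

## 2 Related work

**Smoothing with noisy evaluations.** Spherical and Gaussian directions give unbiased gradients of a smoothed objective (Flaxman et al., 2005; Nesterov and Spokoiny, 2017). The resulting upper bounds, $T^{-1/4}$ for Lipschitz and $T^{-1/3}$ for smooth objectives, are classical (Flaxman et al., 2005; Saha and Tewari, 2011; Hu et al., 2016). More elaborate algorithms attain $T^{-1/2}$ up to logarithms (Agarwal et al., 2013). Our lower bounds concern generalized smoothing only.

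**Non-Gaussian directions.** Antithetic BeS is the SPSA algorithm of Spall (1992), which He et al. (2003) studied for nondifferentiable convex objectives. Hu et al. (2016) determine minimax rates for abstract biased gradient oracles. Their lower bounds use an adversarial oracle and so do not apply to a particular estimator. Ma and Huang (2025) minimize the variance over direction distributions. For nonconvex objectives, Hikima and Takeda (2025) obtain upper bounds with the same accuracy exponent for Gaussian and sign directions.

Closest to our work, Kaya and Hashemi (2026) prove that the mean update is always a gradient field exactly when the directions are spherically symmetric. Ohzeki (2026) computes the Fourier multiplier of SPSA and describes its diffusion approximation and effective temperature. Neither derives the worst-case convex rates studied here.

**Techniques.** Correcting a Lyapunov function with the solution of a Poisson equation is standard in stochastic approximation (Kushner and Yin, 2003). Our hard instances resemble Brownian ratchets (Reimann, 2002), and their analysis uses the zero-bias transform (Goldstein and Reinert, 1997).

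## 3 Preliminaries

We first fix the notation and the algorithm, and then compare one step of the algorithm with a diffusion.

### 3.1 Notation

Fix $d\ge2$, $\beta\in[1,2]$ and a starting point $\theta^0$. The class $\mathcal F_\beta$ consists of the convex $F:\mathbb R^d\to\mathbb R$ that have a minimizer $\theta^\star$ with $|\theta^\star-\theta^0|\le1$ and whose subgradients satisfy
$$|\nabla F(\theta)-\nabla F(\theta')|\le|\theta-\theta'|^{\beta-1}.$$
So $\beta=2$ gives smooth objectives and $\beta=1$ gives Lipschitz ones. Write $F^\star=F(\theta^\star)$.

Constants $C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d$, $\beta$, the number of directions $L$, and the two distributions below. They never depend on $F$, $T$, $\eta$ or $c$.

### 3.2 Generalized smoothing

Given a learning rate $\eta>0$ and a spacing $c\in(0,1]$, the algorithm is
$$\theta^{t+1}=\theta^t-\eta g^t,\qquad g^t=\frac1{cL}\sum_{l=1}^L(D_l+\zeta_l)\epsilon_l .$$
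Here $D_l$ is either the forward difference $F(\theta^t+c\epsilon_l)-F(\theta^t)$ or the antithetic difference $\frac12[F(\theta^t+c\epsilon_l)-F(\theta^t-c\epsilon_l)]$. The variable $\zeta_l$ is the noise in measuring it. All results hold for both choices.

**Assumption 3.1.** The entries of the directions are IID and symmetric, with variance 1, kurtosis $k$ and all moments finite. The $\zeta_l$ are IID and independent of the directions, with mean 0, variance $\sigma^2>0$ and a finite sixth moment. Everything is redrawn at each iteration.

Multiplying the entries by $s\le1$ just replaces $(\eta,c)$ by $(s^2\eta,sc)$. Hence the shrinkage variants of Gao and Sener (2022) are included.

The output is $\hat\theta=\sum_{t<T}a_t\theta^t$, for deterministic weights $0\le a_0\le\dots\le a_{T-1}$ with sum 1. This covers the average and the last iterate. The worst-case error is
$$\mathcal E_T(\eta,c)=\sup_{F\in\mathcal F_\beta}\operatorname{median}\big(F(\hat\theta)-F^\star\big).$$

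### 3.3 The iterates as a diffusion

Define a temperature $\tau$, a length $w$ and a step scale $h\asymp\tau$ by
$$\tau=\frac{\eta\sigma^2}{2Lc^2},\qquad w=\tau^{1/\beta},\qquad h^2=\frac{\eta\tau}{c^2}.$$
With the origin placed wherever convenient, put $y_t=\theta^t/c$ and
$$U(y)=\frac{F(cy)-F^\star}{\tau},\qquad G(y)=\mathbb E[U(y+\epsilon)\epsilon],\qquad \mathcal L=\Delta-G\cdot\nabla .$$
By symmetry of $\epsilon$, the step $S=y_{t+1}-y_t$ from $y_t=y$ has mean $-h^2G(y)$ for both estimators. The next lemma is proved in Appendix A.

**Lemma 3.2.** Suppose that $h\lesssim1$ and $h|\nabla U(y+z)|^2\lesssim(1+|z|)^2$ for all $z$. Then $\mathbb E|S|^6\lesssim h^6$. If also $|\nabla^2\Psi(y+z)|+|\nabla^3\Psi(y+z)|\le M(1+|z|)^3$ for all $z$, then
$$\big|\mathbb E\Psi(y+S)-\Psi(y)-h^2\mathcal L\Psi(y)\big|\lesssim h^3M .$$

## 4 Convergence rates

This section states our results under Assumption 3.1. The proofs are in Appendix B. Define
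$$q=\begin{cases}2&\text{if }k\ne3,\\ \beta+2&\text{if }k=3\text{ and the entries are not Gaussian},\\ \infty&\text{if the entries are Gaussian},\end{cases}\qquad\qquad \alpha=\frac{\beta}{2\beta+2+2/q}.$$

### 4.1 Averaging out the bias

Let $b(y)=G(y)-\mathbb E[U(y+Z)Z]$, where $Z\sim\mathcal N(0,\mathbf I)$. This is the deviation of the mean update from that of GS. By Lemma 3.2, a function of the form $\mathcal L\phi$ nearly telescopes along the iterates. We show that $b$ has this form up to a small remainder.

**Lemma 4.1.** Let $q<\infty$ and $0<\rho,h\le\frac12$. Let $U$ be smooth and convex, with bounded Hessian and $|\nabla U(y)-\nabla U(y')|\le\rho^\beta|y-y'|^{\beta-1}$. Put $\ell=\log\frac1{\rho h}$ and $m=1+|\nabla U|/\rho$. There is a smooth vector field $\phi$ such that, pointwise,
$$|b+\mathcal L\phi|\lesssim\ell^3(\rho^{q+1}+h\rho)m^3,\qquad |\phi|\lesssim\ell^2(\rho m+\rho^{q-1}m^2),$$
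and $|\nabla^i\phi|\lesssim\ell^3\rho m^2$ for $i=1,2,3$.

We apply the lemma with $\rho=c/w$.

**Theorem 4.2.** Let $\hat\theta$ be the average iterate and let $\delta\in(0,1)$. For every sufficiently large $T$ there are $\eta$ and $c$ such that, for every $F\in\mathcal F_\beta$, with probability at least $1-\delta$,
$$F(\hat\theta)-F^\star\lesssim\delta^{-1}\,T^{-\alpha}\log^7T .$$
For Gaussian entries the logarithm can be omitted.

### 4.2 Drift along a valley

For orthonormal vectors $u,v$, let $X=u\cdot\epsilon$ and $Y=v\cdot\epsilon$. Let $X^*$ have the zero-bias distribution of $X$, defined by $\mathbb E[Xf(X)]=\mathbb Ef'(X^*)$. It is symmetric and has all moments. For a valley $U(y)=U_0(u\cdot y)$, set
$$V(s)=\mathbb EU_0(s+X^*),\qquad \Gamma(s)=\mathbb E[U_0(s+X)Y],\qquad \bar\Gamma=\frac{\int\Gamma e^{-V}}{\int e^{-V}} .$$
Then $u\cdot G=V'$ and $v\cdot G=\Gamma$. So $-\bar\Gamma$ is the equilibrium velocity of the diffusion along the flat direction $v$. It is zero for GS.

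**Lemma 4.3.** Let $q<\infty$. There are $u,v$ such that, for all small $\rho>0$, some smooth convex $U_0\ge0$ with $U_0(0)=0$ satisfies:

1. $|U_0'|\le3\rho$, and $\operatorname{sign}(s)U_0'(s)\ge\rho$ for $|s|\ge1/\rho$;
2. $|U_0'(s)-U_0'(s')|\lesssim\rho^\beta|s-s'|^{\beta-1}$;
3. $-\bar\Gamma\gtrsim\rho^{q+1}$.

Tilting such a valley against its drift prevents progress toward the minimizer.

**Theorem 4.4.** For all sufficiently large $T$, all $\eta>0$, all $c\in(0,1]$ and all output weights as in Section 3.2,
$$\mathcal E_T(\eta,c)\gtrsim T^{-\alpha}.$$

The same lower bound follows for the expected error. Together, the two theorems show that the optimally tuned error is $T^{-\alpha}$ up to logarithms. Table 1 lists the main cases.

**Table 1.** Optimally tuned worst-case error, up to logarithms.

| Entry distribution | Examples | Lipschitz | Smooth |
|---|---|---|---|
| Gaussian | GS, GS-shrinkage | $T^{-1/4}$ | $T^{-1/3}$ |
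| Non-Gaussian, $k=3$ | Gauss–Hermite laws with at least 3 atoms | $T^{-3/14}$ | $T^{-4/13}$ |
| $k\neq3$ | BeS, BeS-shrinkage, uniform, Laplace | $T^{-1/5}$ | $T^{-2/7}$ |

## 5 Discussion

At unit variance, the MSE criterion prefers a distribution to the Gaussian exactly when $k<3$. All such distributions satisfying Assumption 3.1 lie in the slowest class. For example, reaching error $\varepsilon$ on Lipschitz objectives takes about $\varepsilon^{-5}$ iterations with BeS and $\varepsilon^{-4}$ with GS. This is consistent with the MSE calculation, which assumes shared noise and vanishing spacing.

The results have several limitations. They are worst-case statements in fixed dimension, and the hard objective may depend on $(T,\eta,c)$. We report no experiments and make no claim about typical objectives. The upper bound uses noise of constant positive variance, which is stronger than a variance bound. Time-varying parameters, asymmetric entries and the dependence on $d$ are not treated.

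## 6 Conclusion

We determined the tuned convergence exponent of generalized smoothing on noisy convex objectives, for every symmetric entry distribution with finite moments. It takes three values. The Gaussian is the unique fastest choice, and a fixed gap in the exponent separates it from all others.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Write $S=-h^2S_1-hS_2$, where
$$S_1=\frac1{L\tau}\sum_lD_l\epsilon_l,\qquad S_2=\frac{\sqrt2}{\sigma\sqrt L}\sum_l\zeta_l\epsilon_l .$$
The vector $S_1$ has mean $G(y)$ and $L^6$ norm $O(h^{-1/2})$. The vector $S_2$ has mean zero given the directions, covariance $2\mathbf I$, and bounded $L^6$ norm. Hence $\mathbb E|S|^6\lesssim h^6$ and $\mathbb ESS^{\top}=2h^2\mathbf I+O(h^3)$. Now expand $\Psi$ to second order. The remainder is at most $CM|S|^3(1+|S|)^3$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $P_s=e^{s\Delta}$ be the heat semigroup, with kernel $p_s$. Put
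$$\gamma=\rho^\beta,\qquad s_0=h^2,\qquad s_1=\rho^{-2},\qquad R=\int_{s_0}^{s_1}P_s\,ds,\qquad \mu=\Delta U\ge0 .$$

**Basic estimates.** The Hölder condition gives
$$|G-\nabla U|+|\nabla G|\lesssim\gamma,\qquad |G|\lesssim\rho m,\qquad |\nabla^jP_sU|\lesssim\gamma s^{(\beta-j)/2}\quad(j\ge2,\ s>0).\tag{1}$$
It also gives $m(y+z)\le m(y)(2+\rho|z|)$. So powers of $m$ pass through heat convolutions: for $s\le s_1$,
$$|\nabla^ip_s(z)|\,m(y-z)^j\lesssim s^{-i/2}m(y)^jp_{2s}(z).$$
We use this without further comment.

Convexity gives $|\nabla^2U|\lesssim\mu$, so $|\nabla G(y)|\lesssim\mathbb E\big[|\epsilon|^2\int_0^1\mu(y+r\epsilon)\,dr\big]$. By (1),
$$P_s|\nabla G|+P_s\mu\lesssim\gamma s^{\beta/2-1}\lesssim\rho s^{-1/2}\qquad(0<s\le2s_1).\tag{2}$$

Each component of $b$ has the form $\lambda_i*U$, where $\lambda_i$ is an odd signed measure with all moments finite. It annihilates polynomials of degree less than $n$, where $n=3$ if $k\ne3$ and $n=5$ if $k=3$. Fix a component $f_0=\lambda*U$. Taylor's theorem and (1) give
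$$|\nabla^iP_sf_0|\lesssim\gamma(1+s)^{(\beta-n-i)/2}\qquad(i=0,1,\ s\ge0).\tag{3}$$

**A cancellation when $k=3$.** Let $\phi_0=Rf_0$. We claim that
$$|P_s(G\cdot\nabla\phi_0)|\lesssim\ell\gamma\rho m/s\qquad(1\le s\le s_1).\tag{4}$$
Fix $y$, and put $p=p_s(y-\cdot)$ and $\tilde p=p_{2s}(y-\cdot)$. Integration by parts gives
$$P_s(G\cdot\nabla\phi_0)(y)=-I_1-I_2,\qquad I_1=\int(\nabla p\cdot G)\phi_0,\qquad I_2=\int p\,\phi_0\operatorname{div}G .$$

By (3), $|P_t\phi_0|\lesssim\gamma(1+t)^{-1/2}$ and $|\nabla P_t\phi_0|\lesssim\gamma(1+t)^{-1}$. Thus $\phi_0=P_s\phi_0-\operatorname{div}\Phi$, where $\Phi=\int_0^s\nabla P_t\phi_0\,dt=O(\ell\gamma)$. By (1) and (2), the function $\nabla p\cdot G$ has $L^1$ norm $O(\rho m(y)s^{-1/2})$, and its gradient has $L^1$ norm $O(\rho m(y)/s)$. One more integration by parts gives $|I_1|\lesssim\ell\gamma\rho m(y)/s$.

For $I_2$, use the identity $P_r(\lambda_i*U)=-\int_r^\infty\lambda_i*p_t*\mu\,dt$. It gives $\phi_0=\mathcal K*\mu$ and $\operatorname{div}G=\mathcal A*\mu$, where
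$$\mathcal K=-\int_0^\infty\big|[s_0,s_1]\cap[0,t]\big|\;\lambda*p_t\,dt,\qquad \mathcal A=p_{1/2}-\sum_i\int_0^\infty\lambda_i*\partial_ip_t\,dt .$$
The kernel $\mathcal K$ is odd and $\mathcal A$ is even. Using Taylor's theorem for $t\ge1$, we have
$$|\lambda_i*\nabla^jp_t|\lesssim t^{-j/2}(1+t)^{-5/2}\,\bar\lambda*p_{2t}\qquad(j=0,1,\ t>0),$$
for a fixed finite positive measure $\bar\lambda$ with finite first moment. Consequently $\int(1+|a|)|\mathcal A(a)|\,da\lesssim1$. Also, by (1), uniformly in $z$,
$$\int|\mathcal K(x)|\min(\sqrt s,1+|x|)\,\mu(z-x)\,dx\lesssim\gamma\int_0^\infty\frac{t^{\beta/2}\min(\sqrt s,1+\sqrt t)}{(1+t)^{5/2}}\,dt\lesssim\ell\gamma .\tag{5}$$

Now write
$$I_2=\iiint p(z)\,\mathcal A(a)\mathcal K(x)\,\mu(z-a)\mu(z-x)\,dz\,da\,dx .$$
This converges absolutely because $\mu$ is bounded. The involution $(z,a,x)\mapsto(z-a-x,-a,-x)$ swaps the two factors $\mu$ and changes the sign of $\mathcal A\mathcal K$. We may therefore replace $p(z)$ by $\frac12[p(z)-p(z-a-x)]$. In absolute value, this is at most a constant times
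$$\min\big(1,|a+x|/\sqrt s\big)\,\big[\tilde p(z)+\tilde p(z-a-x)\big].$$
After taking absolute values, the two terms contribute equally, by the same involution. The minimum is at most $s^{-1/2}(1+|a|)\min(\sqrt s,1+|x|)$. Integrate first in $x$ using (5), then in $z$ using (2), and finally in $a$. This gives $|I_2|\lesssim\ell\gamma\rho/s$ and proves (4).

**Iteration.** Let $J=2$ if $k\ne3$ and $J=3$ if $k=3$. Define
$$f_{j+1}=-G\cdot\nabla Rf_j,\qquad M_j=\ell^j\rho^{\,q+1-J+j}m^j .$$
We prove by induction that, for $0\le j\le J$,
$$|\nabla f_j|\lesssim M_j,\qquad |P_sf_j|\lesssim M_j(1+s)^{-(J-j)/2}\quad(0\le s\le s_1).\tag{6}$$
For $j=0$ this follows from (3), since $M_0=\rho$ if $k\neq3$ and $M_0=\gamma$ if $k=3$.

Assume (6) for some $j<J$, and let $i\in\{1,2,3\}$. For $s\le1$ we have $|\nabla^iP_sf_j|\lesssim s^{-(i-1)/2}M_j$. For $1\le s\le s_1$, writing $P_s=P_{s/2}P_{s/2}$ gives $|\nabla^iP_sf_j|\lesssim s^{-(i+J-j)/2}M_j$. Integrating these bounds and (6) in $s$,
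$$|\nabla^iRf_j|\lesssim\ell M_j,\qquad |Rf_j|\lesssim\begin{cases}\ell M_j&J-j\ge2,\\ M_j/\rho&J-j=1.\end{cases}\tag{7}$$
With (1), this gives $|f_{j+1}|+|\nabla f_{j+1}|\lesssim M_{j+1}$. It remains to check the decay in (6) for $s\ge1$.

- If $J-j=1$, no decay is required.
- If $J-j=2$, write $f_{j+1}=(\operatorname{div}G)Rf_j-\operatorname{div}(G\,Rf_j)$. By (1), (2) and (7), $P_s$ maps each term to $O(M_{j+1}s^{-1/2})$.
- If $J-j=3$, the required bound is (4).

This completes the induction.

Since $\Delta R=P_{s_1}-P_{s_0}$, we have
$$f_0+\mathcal L\sum_{j<J}Rf_j=f_J+\sum_{j<J}\big[(f_j-P_{s_0}f_j)+P_{s_1}f_j\big].$$
By (6), $|f_j-P_{s_0}f_j|\lesssim hM_j$, while $f_J$ and each $P_{s_1}f_j$ are $O(\ell^3\rho^{q+1}m^3)$. Take $\sum_{j<J}Rf_j$ as the corresponding component of $\phi$. The bounds on $\phi$ and its derivatives follow from (7). ∎

### B.2 Proof of Theorem 4.2

Place the origin at $\theta^\star$. We use the minimizer only through the inequalities $U\ge0$, $U(0)\le1$ and $|\nabla U(0)|\le\rho$. These, convexity and the Hölder condition all survive a sufficiently fine mollification of $F$. The iterates converge almost surely as the mollification is removed. So we may assume that $U$ is smooth with bounded Hessian.

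**Parameters.** Suppose first that $q<\infty$. For small $w$, set
$$\Lambda=\log^7(1/w),\qquad \rho=(w/\Lambda)^{1/q},\qquad c=\rho w,$$
and choose $\eta$ so that $\tau=w^\beta$. For large $T$, choose $w$ so that $h^2c^2T=1/\Lambda$. Then
$$\tau\lesssim T^{-\alpha},\qquad \ell\asymp\log(1/w)\asymp\log T,\qquad h\lesssim w,\qquad m(y)\lesssim(1+c|y|)/w .$$

Fix $r\ge2$. Let $T_1$ be the first time that $c|y_t|>r$, capped at $T$. Let $T_0$ be the first time that $U(y_t)\le\Lambda/w$, capped at $T_1$. Write
$$\langle f\rangle=\frac1T\,\mathbb E\sum_{t<T_1}f(y_t),\qquad \langle f\rangle'=\frac1T\,\mathbb E\sum_{T_0\le t<T_1}f(y_t).$$
Since $c^2\le\tau$, Lemma 3.2 applies before time $T_1$, with constants $C_r$ that depend on $r$.

**Distance to the minimizer.** We have $G=\nabla P_{1/2}U+b$, and convexity gives $y\cdot\nabla P_{1/2}U\ge U-C$. Apply Lemma 3.2 to $|y|^2/2$ and sum over time:
$$\tfrac\Lambda2\,\mathbb E|cy_{T_1}|^2+\langle U\rangle\le\tfrac\Lambda2+C+C_rh+|\langle y\cdot b\rangle| .\tag{8}$$
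Before time $T_0$, we have $|y\cdot b|\le Cr/w\le U/4$ for large $T$.

**The bias after time $T_0$.** Let $\Psi=y\cdot\phi$, with $\phi$ from Lemma 4.1. Then
$$\mathcal L\Psi+y\cdot b=y\cdot(b+\mathcal L\phi)+2\operatorname{div}\phi-G\cdot\phi .$$
For $c|y|\le r$ the right side is at most $C_r\ell^3m^3$ in absolute value, because $\rho^{q+1}+h\rho\lesssim c$. Lemma 3.2 applies with $M=C_r\ell^3\rho m^2/c$, and $hM\le C_r\ell^3m^2$.

For the boundary terms, Lemma 4.1 gives
$$|\Psi(y)|\lesssim\ell^2c^{-2}(\rho^2+\rho^q/w)(1+c|y|)^3\lesssim\ell^2h^2T(1+c|y|)^3 .$$
The overshoot at time $T_1$ is harmless, since the steps $S_t$ satisfy $\mathbb E\max_{t<T_1}|cS_t|^6\le C_rTc^6h^6\le C_r$. Summing from $T_0$ to $T_1$ yields
$$|\langle y\cdot b\rangle'|\le C_r\ell^3\big(1+\langle m^3\rangle'\big).\tag{9}$$

**The weight $m$.** Let $W=P_{s_1}U$ and $H=\sqrt{1+W}$. The Hölder condition gives
$$0\le W-U\lesssim1,\qquad |\nabla W-\nabla U|\lesssim\rho,\qquad |\nabla^jW|\lesssim\rho^j\quad(j=2,3).$$
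Since $W\ge0$, the Hessian bound implies $|\nabla W|^2\lesssim\rho^2W$. It follows that $m\lesssim H$, $|\nabla H|\lesssim\rho$ and $|\nabla^2H^3|+|\nabla^3H^3|\lesssim\rho^2H$. With (1), we also get
$$\mathcal LH^3\le\rho^2H\,(C-m^2/C).$$
Apply Lemma 3.2 to $H^3$ from $T_0$ to $T_1$, and discard the nonnegative final value:
$$\langle m^3\rangle'\lesssim\langle Hm^2\rangle'\le C_r\langle H\rangle+\frac{C(\Lambda/w)^{3/2}}{\rho^2h^2T}\le C_r\big(1+\langle U\rangle^{1/2}\big).\tag{10}$$
Here the fraction equals $C\Lambda^{5/2}w^{1/2}$, which tends to zero.

**Conclusion.** Combine (8)–(10) and absorb $\langle U\rangle^{1/2}$ by Young's inequality. For large $T$,
$$\Lambda\,\mathbb E|cy_{T_1}|^2+\langle U\rangle\le\Lambda+C_r\ell^6\le2\Lambda .$$
By Markov's inequality, with probability at least $1-4/r^2$ we have both $T_1=T$ and $\frac1T\sum_{t<T}U(y_t)\le r^2\Lambda$. Take $r^2=4/\delta$. Convexity gives $F(\hat\theta)-F^\star\le4\tau\Lambda/\delta$, as required.

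For Gaussian entries $b=0$. Take $\Lambda=\rho=1$ and $r^2=C/\delta$, and use (8) alone. ∎

### B.3 Proof of Lemma 4.3

Fix a smooth convex $\psi\ge0$ that vanishes only at 0, with $\psi'=-3$ on $(-\infty,-1]$ and $\psi'=1$ on $[1,\infty)$, and such that
$$\mathbb E[\psi(\epsilon^{(1)})\epsilon^{(1)}]<0,\qquad \int(\psi')^3e^{-\psi}\ne0 .\tag{11}$$
Here $\epsilon^{(1)}$ is a single entry. A fine, recentered mollification of $\max(s,-3s)$ works, since the two quantities tend to $-1$ and $-8$.

Let $u=(\cos\vartheta,\sin\vartheta,0,\dots)$ and $v=(-\sin\vartheta,\cos\vartheta,0,\dots)$. Replacing $v$ by $-v$ changes the sign of $\bar\Gamma$, so it suffices to bound $|\bar\Gamma|$ from below. We have $\mathbb EY=\mathbb EXY=\mathbb EX^2Y=\mathbb EX^4Y=0$ and $\mathbb EX^3Y=\frac14(3-k)\sin4\vartheta$. For small $\rho$, property 1 implies
$$0\le V\lesssim1+\rho|s|,\qquad \operatorname{sign}(s)V'(s)\ge\rho/2\ \text{ for }|s|\ge2/\rho,\qquad \int e^{-V}\asymp1/\rho .\tag{12}$$

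**The case $k\ne3$.** Take $\vartheta=\pi/8$ and $U_0(s)=\psi(\rho s)$. Properties 1 and 2 are immediate. Taylor's theorem gives, uniformly in $s$,
$$V=\psi(\rho s)+O(\rho),\qquad \Gamma=\tfrac{3-k}{24}\,\rho^3\psi'''(\rho s)+O(\rho^4).$$
Two integrations by parts give $\int\psi'''e^{-\psi}=\frac12\int(\psi')^3e^{-\psi}\neq0$. Hence $|\bar\Gamma|\gtrsim\rho^3$.

In the rest of the proof, $k=3$ and the entries are not Gaussian.

**Choice of direction.** Let $A(\xi)=\mathbb E\cos\xi X^*$ and $B(\xi)=\mathbb E[Y\sin\xi X]$. Both are smooth with bounded derivatives. The function $A$ is even, while $B$ is odd and $O(\xi^5)$ at zero. We claim that $A'B-AB'\not\equiv0$ for some $\vartheta$.

Suppose not. If $\varphi$ is the characteristic function of an entry, then $\varphi(\xi\cos\vartheta)\varphi(\xi\sin\vartheta)$ has $\xi$-derivative $-\xi A$ and $\vartheta$-derivative $-\xi B$. Let $r\in(0,\infty]$ be maximal such that $A>0$ for all $\vartheta$ and all $0\le\xi<r$. On this range $B/A$ is constant in $\xi$, hence zero. The product therefore does not depend on $\vartheta$, and $\varphi(\xi)=\varphi(\xi/\sqrt2)^2$. Iterating gives $\varphi(\xi)=e^{-\xi^2/2}$, and so $A(\xi)=e^{-\xi^2/2}$, for $\xi<r$. Continuity and compactness now force $r=\infty$. The entries are then Gaussian, a contradiction. Fix an angle as in the claim.

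**Choice of a bump.** For real $\mu_0\in C_c^\infty(\mathbb R)$, let $f''=\mu_0$ with $f=0$ near $-\infty$. Define
$$V_0(s)=\mathbb Ef(s+X^*),\qquad \Gamma_0(s)=\mathbb E[f(s+X)Y],\qquad \mathcal J(\mu_0)=\int s\,\Gamma_0V_0\,ds .$$
Since $f$ is affine outside a compact set and $\mathbb EY=\mathbb EXY=0$, the functions $\Gamma_0$ and $V_0''$ are Schwartz. Their Fourier transforms are $-i\hat\mu_0B/\xi^2$ and $\hat\mu_0A$. This has two consequences.

- $\Gamma_0$ is orthogonal to all quadratic polynomials.
- The function $\omega(t)=\int\Gamma_0(s)V_0(s+t)\,ds$ is odd and Schwartz. Indeed, two integrations by parts show that $\hat\omega=-i|\hat\mu_0|^2AB/\xi^4$.

If $f$ itself has compact support, Parseval's identity and an integration by parts give
$$\mathcal J(f'')=\frac1{4\pi}\int(A'B-AB')\,|\hat f|^2\,d\xi .$$
The weight is even, bounded, continuous and not identically zero. Concentrating $\hat f$ near two points $\pm\xi_0$ makes $\mathcal J\ne0$.

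The quadratic form $\mathcal J$ cannot then vanish on all nonnegative $\mu_0$. This follows from the parallelogram identity, because every test function is a difference of two nonnegative ones. Fix $\mu_0\ge0$ with $\int\mu_0=1$ and $\mathcal J=\mathcal J(\mu_0)\ne0$.

**The valley.** Let $K$ be a large constant. For $\rho\le K^{-2}$, set
$$D=\max(K,\rho^{\beta-2}/K),\qquad \gamma=D\rho^2,\qquad n=\lfloor1/(\rho D)\rfloor,\qquad s_j=2/\rho+jD,$$
$$U_0(s)=\psi(\rho s)+\gamma\sum_{j=1}^nf(s-s_j).$$
Then $K\rho^2\le\gamma\le\rho/K$, $\ \rho^\beta/K\le\gamma\le K\rho^\beta$, and $\rho/2\le n\gamma\le\rho$. For small $\rho$ the sum vanishes on $s\le1/\rho$, so $U_0(0)=0$ and property 1 holds.

Over a distance $r\le1$, the derivative of the second term changes by $O(\gamma r)$. Over a distance $r\ge1$, it changes by $O(\gamma+\rho\min(1,\rho r))$. This proves property 2, with a constant depending on $K$.

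**The drift.** In this step, implicit constants do not depend on $K$. Let
$$V^{(j)}=V-\gamma V_0(\cdot-s_j),\qquad \pi_j=e^{-V^{(j)}(s_j)}\asymp1,\qquad \kappa_j=(V^{(j)})'(s_j)\in[\rho/2,2\rho].$$
The decay of $V_0''$ gives $(V^{(j)})''(s_j+s)\lesssim\rho^2+\gamma D^{-2}(1+s^2)$. Therefore
$$z_j(s):=V(s_j+s)-V^{(j)}(s_j)=\kappa_js+\gamma V_0(s)+O\big(\rho^2(1+s^4)\big).$$
Also $z_j\ge-C$ and $|z_j|\lesssim\rho(1+|s|)$.

The term $\psi(\rho s)$ contributes $O(\rho^5)$ to $\Gamma$. Expanding $e^{-z_j}$ to second order and using $\int\Gamma_0=0$,
$$\int\Gamma e^{-V}=O(\rho^4)+\gamma\sum_j\pi_j\Big[-\int\Gamma_0z_j+\tfrac12\int\Gamma_0z_j^2+O(\rho^3)\Big].$$
Since $\Gamma_0$ is orthogonal to quadratics,
$$\int\Gamma_0z_j=\gamma\sum_i\omega(s_j-s_i)+O(\rho^3),\qquad \tfrac12\int\Gamma_0z_j^2=\gamma\kappa_j\mathcal J+O(\gamma^2+\rho^3).$$
Next, $|\pi_j-\pi_i|\lesssim\rho|s_j-s_i|$. As $\omega$ is odd and Schwartz,
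$$\sum_{i,j}\pi_j\,\omega(s_j-s_i)=\tfrac12\sum_{i,j}(\pi_j-\pi_i)\,\omega(s_j-s_i)=O(n\rho/D).$$
Collecting terms, and noting that $n\gamma^2\rho\asymp D\rho^4$,
$$\int\Gamma e^{-V}=\gamma^2\mathcal J\sum_j\pi_j\kappa_j+O(n\gamma^2\rho/K).$$
The first term has size $\asymp n\gamma^2\rho$, so it dominates once $K$ is large. Fixing such a $K$ and using (12), we get $|\bar\Gamma|\gtrsim\gamma\rho^3\gtrsim\rho^{\beta+3}$. ∎

### B.4 Proof of Theorem 4.4

We first record a drift estimate of a standard kind.

**Lemma B.1.** Let $x_t$ be a real adapted process with $x_0\le0$, and let $0<a\lesssim h$. Suppose its increments have conditional $L^3$ norm $O(h)$ and conditional mean $O(a)$. Suppose also that the conditional mean is at most $-a$ whenever $x_t>0$. Then $\mathbb E(x_t)_+\lesssim h^2/a$ for all $t$.

*Proof.* Let $\mathcal M$ be the martingale part. Suppose $x_t\ge z\ge Ca$, and let $t-n$ be the last time the process was nonpositive. Then $\mathcal M_t-\mathcal M_{t-n}\ge z/2+an$. Burkholder's maximal inequality, applied on dyadic ranges of $n$, gives
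$$\mathbb P(x_t\ge z)\lesssim\sum_{j\ge0}\frac{h^32^{3j/2}}{(z+a2^j)^3}\lesssim\Big(\frac{h^2}{az}\Big)^{3/2}.$$
Integrate in $z$. ∎

Write $\mathcal E=\mathcal E_T(\eta,c)$. We may assume that $\mathcal E$ is below a small constant, since otherwise there is nothing to prove. Put $Q_t=\sum_{t'>t}a_{t'}$. Monotonicity of the weights gives $1-(t+1)/T\le Q_t\le1$. We use three objectives, translating the origin as convenient. The symbols $\kappa,\kappa'$ denote small constants, chosen afresh in each step.

**Limited time and noise.** Take $\theta^0=0$ and $F=\delta\sqrt{1+(\theta_1-1)^2}$ with $\delta\le\frac12$. Write $\hat\theta_1=N+N'$, where $N$ collects the terms containing $\zeta$. Then $\mathbb E|N'|\lesssim\delta\eta T$. The variable $N$ is a sum of independent centered terms, with variance $r^2=2\eta\tau\sum Q_t^2\asymp\eta\tau T$.

The Berry–Esseen theorem gives, uniformly in $r$,
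$$\mathbb P\big(|N-1|\le2\kappa(1+r)\big)\lesssim\kappa+T^{-1/2}.$$
Choose $\delta=\min\big(\frac12,\kappa'(1+r)/(\eta T)\big)$. Then $|\hat\theta_1-1|\ge\kappa(1+r)$ with probability greater than $\frac12$. Hence $\mathcal E\gtrsim\delta(1+r)$, and since $\mathcal E$ is small,
$$\frac1{\eta T}+\tau\lesssim\mathcal E .\tag{13}$$
In particular, we may assume that $h,w\le1$.

**Smoothing bias.** Take $F=\kappa c^\beta\psi(\theta_1/c)$, which satisfies the Hölder condition for small $\kappa$. The function $s\mapsto\mathbb E[\psi(s+\epsilon^{(1)})\epsilon^{(1)}]$ is bounded and nondecreasing. By (11), it is negative at some $s_*\in(0,1]$.

Start at $\theta^0=(cs_*,0,\dots,0)$. Lemma B.1 applies to $s_*-\theta_1^t/c$ with $a\asymp h^2c^\beta/\tau$. It gives $\mathbb E(s_*-\hat\theta_1/c)_+\lesssim\tau/c^\beta$.

If $\tau\le\kappa'c^\beta$, then $\hat\theta_1\ge cs_*/2$ with probability greater than $\frac12$, so $\mathcal E\gtrsim c^\beta$. Otherwise (13) gives the same conclusion. Thus
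$$c^\beta\lesssim\mathcal E .\tag{14}$$

**Drift.** Let $q<\infty$ and $\rho=\kappa\min(1,c/w)$. Take $u,v,U_0$ from Lemma 4.3, and put
$$\nu=\tau|\bar\Gamma|/c,\qquad \theta^0=0,\qquad F(\theta)=\tau U_0(u\cdot\theta/c)+\kappa'\nu\sqrt{1+(v\cdot\theta+1)^2}.$$
We have $\nu\lesssim\tau\rho/c\le1$. By property 2, $F\in\mathcal F_\beta$ for small $\kappa,\kappa'$, with minimizer $-v$. We show that $\mathcal E\gtrsim\nu$. By (13), we may assume that $\nu/\tau$ exceeds a large constant.

Define $\chi$ by $\chi(0)=0$ and
$$\chi'(s)=e^{V(s)}\int_{-\infty}^s(\Gamma-\bar\Gamma)e^{-V}=-e^{V(s)}\int_s^\infty(\Gamma-\bar\Gamma)e^{-V}.$$
Then $\chi''-V'\chi'=\Gamma-\bar\Gamma$. The functions $\Gamma,\Gamma',V',V''$ are all $O(\rho)$. With (12), this gives $|\chi'|\lesssim1$ and $|\chi''|+|\chi'''|\lesssim\rho$.

The second term of $F$ contributes $O(\kappa'|\bar\Gamma|)$ to $G$. So $\Psi(y)=v\cdot y+\chi(u\cdot y)$ satisfies $\mathcal L\Psi\ge\frac34|\bar\Gamma|$. Since $|\nabla U|\lesssim\rho$, Lemma 3.2 applies. The increments of $c\Psi(y_t)$ therefore have conditional mean at least
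$$ch^2\big(\tfrac34|\bar\Gamma|-Ch\rho\big)\ge\eta\big(\tfrac34\nu-C\tau\big)\ge\eta\nu/2 .$$
Their conditional variance is $O(c^2h^2)=O(\eta\tau)$. With $\Sigma=\eta\sum Q_t$, Chebyshev's inequality gives
$$\mathbb P\Big(\sum_ta_t\,c\Psi(y_t)<-\tfrac14\Big)\lesssim\frac{\tau\Sigma}{(1+\nu\Sigma)^2}\le\frac\tau\nu .$$

Next apply Lemma B.1 to $\pm u\cdot y_t-2/\rho$, with $a\asymp h^2\rho$, as (12) permits. Together with (13) and (14), this gives
$$\mathbb E|c\chi(u\cdot y_t)|\lesssim c/\rho\asymp\max(c,w)\lesssim\mathcal E^{1/\beta}.$$
Both $\tau/\nu$ and $\mathcal E$ are small. Hence $v\cdot\hat\theta\ge-\frac12$ with probability greater than $\frac12$, and so $\mathcal E\gtrsim\nu$. By property 3,
$$\frac\tau c\,\min(1,c/w)^{q+1}\lesssim\mathcal E .\tag{15}$$

**Combining the bounds.** We claim that $\tau c^2\lesssim\mathcal E^{1+(2+2/q)/\beta}$. There are three cases.

1. If $q=\infty$, the claim follows from (13) and (14).
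2. If $q<\infty$ and $c\le w$, then (15) and (13) give $c^q\lesssim\mathcal E\,w^{q+1-\beta}\lesssim\mathcal E^{(q+1)/\beta}$. The claim follows because $\tau\lesssim\mathcal E$.
3. If $q<\infty$ and $c>w$, then (15) gives $\tau\lesssim\mathcal Ec$. By (14), $\tau c^2\lesssim\mathcal E^{1+3/\beta}$, which suffices because $q\ge2$.

Finally, $\eta\asymp\tau c^2$, so (13) gives
$$\frac1T\lesssim\eta\,\mathcal E\lesssim\mathcal E^{2+(2+2/q)/\beta}=\mathcal E^{1/\alpha}.\qquad∎$$
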